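# Modified Loss of Optimizers with Memory: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo and Shigida proved that heavy-ball momentum (HB) is gradient descent with a modified loss on an attractive invariant manifold, and they proposed a similar analysis of Adam and Shampoo. We determine for which optimizers such a representation exists. Consider any analytic update rule that depends on past gradients with exponentially decaying memory. We prove that its memory amounts to a modification of the loss, at all orders in the step size, if and only if the rule is memoryless or applies a gradient map to a single exponential moving average. For layerwise rules, the answer is the same even if we allow a near-identity change of variables built from derivatives of the loss. Thus smoothed Signum and Muon with plain momentum have a modified loss, while Nesterov momentum, Lion, RMSProp, Adam and Shampoo do not. We also prove that no layerwise rule, not even gradient descent, follows the flow of a modified loss in any such variables. Finally, in the convex case of the family that we identify, the modified loss is an explicit discounted worst-case loss.

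## 1 Introduction

Most optimizers used in deep learning compute their update from the history of gradients. Given a loss $L\colon\mathbb R^d\to\mathbb R$ and a step size $h$, the full-batch iteration has the form
$$
\theta^{(n+1)}=\theta^{(n)}-h\,\Phi\big(\nabla L(\theta^{(n)}),\nabla L(\theta^{(n-1)}),\dots\big),\tag{1}
$$
where gradients with negative time index are set to zero. Setting all past gradients equal to the current one gives the *memoryless counterpart*
$$
\theta^{(n+1)}=\theta^{(n)}-hP\big(\nabla L(\theta^{(n)})\big),\qquad P(a):=\Phi(a,a,\dots).\tag{2}
$$
For HB [Pol64] this is gradient descent (GD), and for Adam it is smoothed sign descent.

A common way to describe the implicit regularization of an optimizer is to show that it behaves like a simpler algorithm run on a different loss [BD21, GLZW23, CKS24, CS25a]. These descriptions usually keep only the first correction in $h$. Building on [KS21], Cattaneo and Shigida [CS25b] showed that for HB the description holds at every order: the entire effect of memory is to replace $L$ in (2) by a modified loss $L_h$. They name Adam and Shampoo as further targets, and they recall the question of Bernstein and Newhouse [BN24] about the role of the exponential moving average (EMA).

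This article establishes three main results. First, we find all rules (1) that have a modified loss. Second, we show that changes of variables produce no further examples, and no examples at all in continuous time. Finally, we give a formula for the modified loss.

### 1.1 Which Optimizers Have a Modified Loss

As an illustration, take $\Phi(g)=\sum_jw_jg_j$ with $\sum_jw_j=1$, and put $b=\sum_jjw_j$ and $s=\sum_jj^2w_j$. Removing memory gives the update direction
$$
\nabla L+hb\,\nabla^2L\nabla L+h^2\Big\{\Big(b^2+\frac{s+b}2\Big)(\nabla^2L)^2\nabla L+\frac s2\nabla^3L[\nabla L,\nabla L]\Big\}+O(h^3).
$$
The first correction is always a gradient. The second is a gradient for all $L$ only if $s=b+2b^2$. Higher orders add further conditions, and for nonlinear rules these involve all derivatives of $\Phi$. We solve all the conditions at once.

**Contribution 1.** Theorem 2.4 shows that an analytic rule with nontrivial, exponentially decaying memory has a modified loss if and only if
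$$
\Phi(g)=\nabla K\big(m_\beta(g)\big),\qquad m_\beta(g):=(1-\beta)\sum_{j\ge0}\beta^jg_j,\tag{3}
$$
for some function $K$ and one scalar $\beta$.

We do not assume that $\Phi$ is built from moving averages or has finitely many state variables. The EMA is part of the conclusion: it is the only memory whose whole effect is a change of the loss.

The family (3) is known from Hamiltonian descent [MPT+18] and Lion-$\mathcal K$ [CLLL24]. França et al. [FSRV20] observed that HB is conformally symplectic and that Nesterov's method is not. That structure explains why (3) is sufficient. The main work here is to prove necessity.

### 1.2 Changes of Variables and Continuous Time

An optimizer might lack a modified loss only because it is written in the wrong variables. This happens in geometric integration. The one-step map underlying a linear multistep method is not symplectic [Tan93], yet for symmetric methods it becomes symplectic after a change of variables [CFM06]. Hairer [Hai08] characterized the multistep methods with this property, and his result is the closest analogue of ours that we know.

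The same doubt applies in continuous time. The modified equation of HB stops being a gradient flow at third order [CS25b, Section 6.1], but that computation uses the original variables.

**Contribution 2.** For layerwise rules, Theorem 2.4 shows that changes of variables add nothing to the family (3). Theorem 5.1 shows that no such rule follows $\dot\theta=-P(\nabla L_h)$ at all orders after a change of variables. In particular, the description of GD as gradient flow on a modified loss [BD21] cannot be extended to all orders in this way.

### 1.3 The Modified Loss is a Worst-Case Loss

In [CS25b], the modified loss is obtained from a fixed-point argument and described by a series over trees. It also has a variational formula.

**Contribution 3.** For convex $K$, Theorem 6.1 identifies the modified loss of (3) as
$$
L_h(\theta)=\sup_{\theta_0=\theta,\ \theta_1,\theta_2,\dots}\ \sum_{j\ge0}\beta^j\Big\{(1-\beta)L(\theta_j)-\beta hK^*\Big(\frac{\theta_{j+1}-\theta_j}h\Big)\Big\},\tag{4}
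$$
where $K^*$ is the convex conjugate of $K$ and the paths have bounded increments.

If $K$ is a norm, (4) is the largest EMA of the loss along a path whose steps have dual norm at most $h$. This is a multi-step version of the sharpness-aware objective [FKMN21], with the $\ell_\infty$ norm for Signum and the spectral norm for Muon.

The proof of this part is an application of discounted weak KAM theory [DFIZ16, MS17]. For quadratic $K$, the step size threshold in Theorem 6.1 appears in [CS25b, Section 2.2]. For quadratic $K$ and periodic losses, the invariant gradient graph at this threshold is due to Kong, Massetti and Wang [KMW26, Theorem B].

### 1.4 Organization

Section 2 states the characterization, proves sufficiency and treats examples. Section 3 introduces the test losses, which Section 4 uses to prove necessity. Section 5 is devoted to continuous time, and Section 6 proves (4). Two technical proofs are given in the Appendix.

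### 1.5 Technical Background and Notation

We write $\ell^\infty$ for the space of bounded sequences $g=(g_0,g_1,\dots)$ in $\mathbb R^d$, where $g_j$ is the gradient from $j$ steps ago. The notation $\pi\vdash S$ means that $\pi$ is a partition of the finite set $S$, and $\pi(i)$ is the part containing $i$. The empty set has one partition. The symbol $\wedge$ is the exterior product. Series in $h$ are formal, and a scalar series is a *unit* if its constant term is nonzero.

A *local series* is a series in $h$ each of whose coefficients has the form $U(\nabla L(\theta),\dots,\nabla^qL(\theta))$, where the smooth function $U$ and the integer $q$ do not depend on $L$. This includes the B-series of backward error analysis [HLW06].

## 2 Characterization

### 2.1 Memoryless Expansion

**Assumption 2.1.** The dimension is $d\ge2$, and $\Phi\colon\ell^\infty\to\mathbb R^d$ satisfies the following.

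(a) It is smooth, and real analytic on every finite-dimensional subspace.

(b) For every $p\ge1$ and every bounded set of histories $g$, there are $C$ and $\rho\in(0,1)$ such that
$$\|D^p\Phi(g)[\xi^1,\dots,\xi^p]\|\le C\prod_{i=1}^p\sup_j\rho^j\|\xi^i_j\|.$$

(c) The matrix $\nabla P+\nabla P^{\mathsf T}$ is positive definite at some point.

Parts (a) and (b) hold for any analytic function of finitely many EMAs of analytic functions of the gradient.

We call $\Phi$ *layerwise* if there is an orthogonal decomposition $\mathbb R^d=\mathcal V_1\oplus\mathcal V_2\oplus\mathcal V_3$ into nonzero subspaces such that the $\mathcal V_\ell$-component of $\Phi(g)$ depends only on the $\mathcal V_\ell$-components of the $g_j$. Examples are coordinatewise rules with $d\ge3$, and matrix rules applied separately to at least three layers. The loss may couple the layers arbitrarily.

The *memoryless expansion* of (1) is the unique series $F=\mathrm{id}+hd_1+h^2d_2+\cdots$ satisfying
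$$
F=\mathrm{id}-h\,\Phi\big((\nabla L\circ F^{-j})_{j\ge0}\big).\tag{5}
$$
Here $\Phi$ is Taylor-expanded at the constant history $\nabla L(\theta)$. The coefficients of $F^{-j}$ are polynomials in $j$, so the resulting sums over $j$ converge by (b). Equation (5) determines $d_r$ from $d_1,\dots,d_{r-1}$, and $F-\mathrm{id}$ is a local series.

For multistep methods, $F$ is known as the underlying one-step method [HLW06, Chapter XV]. For HB it is the limiting expansion of [CS25b], up to a rescaling of $h$. The next lemma, proven in Appendix A, confirms that $F$ describes the actual iterates.

**Lemma 2.2.** *Let all derivatives of $L$ of positive order be bounded. For every $R\ge0$, uniformly in $n\ge R\lceil h^{-1/2}\rceil$,*
$$
\theta^{(n+1)}=\theta^{(n)}+\sum_{r=1}^Rh^rd_r(\theta^{(n)})+O(h^{R+1}).
$$

### 2.2 Main Theorem

**Definition 2.3.** A *modified gradient* is a local series $M=\nabla L+O(h)$ whose coefficients have symmetric Jacobians for every smooth $L$. Thus $M=\nabla L_h$ for a series $L_h=L+O(h)$. A *change of variables* is a map $\Psi=\mathrm{id}+h\psi$, where $\psi$ is a local series.

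The rule $\Phi$ *has a modified loss up to a change of variables* if there are such $M$ and $\Psi$ for which, for every smooth $L$,
$$
\Psi\circ F=\tilde F\circ\Psi,\qquad\tilde F:=\mathrm{id}-hP(M).\tag{6}
$$
It *has a modified loss* if this holds with $\Psi=\mathrm{id}$.

**Theorem 2.4 (Characterization).** *Under Assumption 2.1, the following are equivalent.*

*(i) $\Phi$ has a modified loss.*

*(ii) Either $\Phi(g)=P(g_0)$, or $\Phi=\nabla K\circ m_\beta$ for an analytic $K\colon\mathbb R^d\to\mathbb R$ and a constant $\beta$ with $0<|\beta|<1$.*

*If $\Phi$ is layerwise, they are also equivalent to the following.*

*(iii) $\Phi$ has a modified loss up to a change of variables.*

An excluded rule already fails at some finite order in $h$ (Remark 5.2).

#### Proof Sketch

We run the algorithm on a linear loss perturbed by small exponential waves. When the waves are in resonance, they produce a drift that no change of variables can remove (Lemma 3.1).

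Comparing the drifts of $F$ and $\tilde F$ shows that, along a trajectory, the modified gradient is a scalar linear filter of the true gradient (Proposition 4.1). With two waves, this gives a functional equation for the filter. The rule sees only the past and forgets exponentially, so its transfer functions are holomorphic on the closed unit disk. Evaluating the equation at the center of the disk forces an EMA (Lemma 4.3). With more waves, the same evaluation determines all higher derivatives of $\Phi$.

The complete argument is in Sections 3 and 4. Sufficiency is short, and we prove it now.

*Proof that (ii) implies (i) and (iii).* In the memoryless case, take $M=\nabla L$. Otherwise, put $M=(1-\beta)\sum_j\beta^j\nabla L\circ F^{-j}$. Then
$$F=\mathrm{id}-h\nabla K(M),\qquad M\circ F=(1-\beta)\nabla L\circ F+\beta M.$$
The one-form $\alpha=M\cdot\mathrm d\theta$ therefore satisfies
$$
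F^*\alpha=(1-\beta)\,\mathrm d(L\circ F)+\beta\alpha-\beta h\,\mathrm d\big(M\cdot\nabla K(M)-K(M)\big).
$$
Hence $F^*\mathrm d\alpha=\beta\,\mathrm d\alpha$. Since $F=\mathrm{id}+O(h)$ and $\beta\neq1$, the series $\mathrm d\alpha$ cannot have a first nonzero coefficient. So $\mathrm d\alpha=0$, and $M$ is a modified gradient. ∎

### 2.3 Examples

HB, smoothed Signum and smoothed Muon with plain momentum have the form (3). Their functions $K(m)$ are $\|m\|^2/2$, $\sum_i(m_i^2+\varepsilon)^{1/2}$, and the sum over layers of $\operatorname{tr}(m^{\mathsf T}m+\varepsilon I)^{1/2}$, respectively.

**Corollary 2.5.** *Let $\beta_1,\beta_2\in[0,1)$ and $\varepsilon>0$. The following rules have no modified loss. When they are layerwise, they have none up to a change of variables.*

1. *Lion-$\mathcal K$, given by*
$$\Phi=\nabla K\Big((1-\beta_1)g_0+\beta_1(1-\beta_2)\sum_{j\ge1}\beta_2^{j-1}g_j\Big),$$
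*if $0<\beta_1\ne\beta_2$ and $K$ is analytic with a positive definite Hessian somewhere. The case $\beta_1=\beta_2^2$ covers Nesterov momentum and smoothed Muon with Nesterov momentum.*
2. *Adam and RMSProp, $\Phi=m_{\beta_1}(g)/\sqrt{m_{\beta_2}(g^2)+\varepsilon}$ coordinatewise, unless $\beta_1=\beta_2=0$.*
3. *Shampoo, given on each layer by*
$$\Phi=\big(m_{\beta_2}(gg^{\mathsf T})+\varepsilon I\big)^{-1/4}\,m_{\beta_1}(g)\,\big(m_{\beta_2}(g^{\mathsf T}g)+\varepsilon I\big)^{-1/4},$$
*unless $\beta_1=\beta_2=0$.*

*Proof.* All three rules satisfy Assumption 2.1. Suppose $\Phi=P\circ m_\beta$ with $|\beta|<1$.

For Lion-$\mathcal K$, linearize at a constant history where $\nabla^2K$ is invertible. The first two weights give $\beta=\beta_1$ and $\beta_1(1-\beta_2)=\beta_1(1-\beta_1)$, a contradiction.

For Adam, linearizing at zero gives $\beta=\beta_1$. It follows that $m_{\beta_2}(g^2)=m_{\beta_1}(g)^2$ identically. The coefficient of $g_0g_1$ gives $\beta_1=0$, and then that of $g_0^2$ gives $\beta_2=0$.

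Shampoo reduces to Adam on histories supported on one matrix entry. ∎

## 3 Test Losses

Probing a nonlinear system with sums of exponentials is classical for Volterra series [BR71]. The recursion below is of Berends–Giele type [BG88], and the invariance of resonant coefficients is the basic principle of Poincaré–Dulac normal forms. We prove what we need.

Assume (6). To prepare for Section 5, we also allow the *flow case*, in which $\tilde F$ is instead the formal time-$h$ map of $\dot\theta=-P(M)$.

### 3.1 Transfer Functions and Waves

Let $\Omega$ be the set of $a\in\mathbb R^d$ at which $\nabla P+\nabla P^{\mathsf T}$ is positive definite and $P(a)\ne0$. For layerwise rules, we require all three components of $P(a)$ to be nonzero. The set $\Omega$ is open, and it is non-empty by the inverse function theorem. Fix $a\in\Omega$, and put
$$v=P(a),\qquad J=\nabla P(a).$$

Define the *transfer functions*
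$$
\Phi_p(z_1,\dots,z_p)[\xi_1,\dots,\xi_p]:=D^p\Phi(a,a,\dots)\big[(z_1^j\xi_1)_j,\dots,(z_p^j\xi_p)_j\big].
$$
By Assumption 2.1(b), $\Phi_p$ is a power series with real coefficients that converges on a polydisk of radius greater than one. It determines $D^p\Phi(a,a,\dots)$. Note that $\Phi_1(1)=J$.

Given a finite family of *waves* $(k_i)_{i\in I}$ in $\mathbb R^d$, consider the loss
$$
L(\theta)=a\cdot\theta+\sum_{i\in I}E_i,\qquad E_i:=\epsilon_ie^{k_i\cdot\theta}.
$$
We compute modulo every $\epsilon_i^2$, which means that we record the mixed first derivatives in the $\epsilon_i$ at zero. For non-empty $S\subseteq I$, put
$$
E_S=\prod_{i\in S}E_i,\qquad k_S=\sum_{i\in S}k_i,\qquad\tau_S=k_S\cdot v,\qquad z_S=e^{h\tau_S}.
$$
The family is *generic* if every $\tau_S$ is nonzero. It is *resonant* if $\tau_I=0$ and every other $\tau_S$ is nonzero.

On this loss, a local series takes the form $U_\varnothing+\sum_SU_SE_S$. The term $U_\varnothing$ does not depend on the waves. Each $U_S$ is a series in $h$ whose coefficients are symmetric polynomials in $(k_i)_{i\in S}$.

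Let $b$ be the constant part of $\Psi-\mathrm{id}$. Replacing $\Psi$ by $\Psi-b$ and $M$ by $M(\cdot+b)$, we may assume that $b=0$. The constant part of (6) then reads $P(M_\varnothing)=P(a)$, so $M_\varnothing=a$.

Symmetry of $\nabla M$ gives $M_S\wedge k_S=0$. Since $d\geq2$ and the coordinates of $k_S$ are pairwise coprime polynomials, we obtain
$$
M=a+\sum_S\lambda_Sk_SE_S.\tag{7}
$$
Here $\lambda_S=\lambda((k_i)_{i\in S})$ is a scalar series in $h$ with polynomial coefficients. For a single wave, $\lambda(k)=1+O(h)$.

### 3.2 Drift

Put $\omega(\tau)=h/(1-e^{-h\tau})=1/\tau+O(h)$. Define recursively
$$
\begin{aligned}
c_i(S)&=\sum_{\pi\vdash S\setminus\{i\}}\ \prod_{B\in\pi}k_i\cdot x(B),&\qquad g(S)&=\sum_{i\in S}c_i(S)\,k_i,\\
u(S)&=\sum_{\pi\vdash S}\Phi_{|\pi|}\big((z_B)_{B\in\pi}\big)\big[(g(B))_{B\in\pi}\big],&x(S)&=\omega(\tau_S)\,u(S).
\end{aligned}\tag{8}
$$
For a resonant family, everything except $x(I)$ is defined. As the next proof shows, $x$, $g$ and $u$ are the coefficients of the position, the gradient and the update along a trajectory.

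A bar denotes the same quantities for the memoryless rule $g\mapsto P(g_0)$, computed with $\bar\omega$ in place of $\omega$. We take $\bar\omega=\omega$, except in the flow case, where $\bar\omega(\tau)=1/\tau$.

A partition $\pi\vdash S$ gives a merged family $(k_B)_{B\in\pi}$. Write $\bar u(\pi)$ and $\bar c_B(\pi)$ for the barred quantities of this entire family. Put $\lambda_\pi=\prod_{B\in\pi}\lambda_B$ and
$$
\tilde u(S)=\sum_{\pi\vdash S}\lambda_\pi\,\bar u(\pi),\qquad\tilde c_i(S)=\sum_{\pi\vdash S}\lambda_\pi\,\bar c_{\pi(i)}(\pi).\tag{9}
$$
The one-part partition contributes $\lambda_SJk_S$ to the first sum and $\lambda_S$ to the second.

**Lemma 3.1.** *For every resonant family, $u(I)=\tilde u(I)$. If $\Psi=\mathrm{id}$ and $\tilde F=\mathrm{id}-hP(M)$, this also holds for every generic family.*

*Proof.* Given a map $G=\mathrm{id}-hv-h\sum_SG_SE_S$, consider the equation
$$
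G\circ H=H\circ N,\qquad H=\mathrm{id}+\sum_SX_SE_S,\qquad N=\mathrm{id}-hv-hAE_I,
$$
where we require $A=0$ in the generic case. We have $E_S\circ N=z_S^{-1}E_S$. The coefficient of $E_S$ in the equation is therefore
$$
(1-z_S^{-1})X_S+hA\,\mathbf 1_{S=I}=hU_S,
$$
where $U_S$ depends only on $G$ and on the $X_B$ with $B\subsetneq S$. So a solution exists. It is unique, except that $X_I$ is arbitrary in the resonant case. In that case $A=U_I$, and we call $A$ the *drift* of $G$.

Take $G=F$. We have
$$\nabla L\circ H=a+\sum_ik_iE_i\exp\Big(k_i\cdot\sum_BX_BE_B\Big).$$
Also, $F^{-j}\circ H=H\circ N^{-j}$, and composition with $N^{-j}$ multiplies $E_S$ by $z_S^j$. Composing (5) with $H$ and expanding $\Phi$ at $(a,a,\dots)$ gives the recursion (8). Thus $U_S=u(S)$.

Take $G=\mathrm{id}-hP(M)$. By (7), this is the memoryless rule on a test loss with waves $k_B$ and amplitudes $\lambda_B\prod_{i\in B}\epsilon_i$. Products over overlapping sets $B$ vanish, so $U_S=\tilde u(S)$.

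In the flow case, solve $\nabla H\,(v+AE_I)=P(M\circ H)$ instead. Its coefficient of $E_S$ reads $\tau_SX_S+A\,\mathbf 1_{S=I}=\tilde u(S)$. The solution $H$ conjugates the two vector fields, and hence their time-$h$ maps $N$ and $\tilde F$. So the drift of $\tilde F$ is again $\tilde u(I)$.

Finally, if $(H,A)$ solves the equation for $F$, then $(\Psi\circ H,A)$ solves it for $\tilde F$. Both claims follow from uniqueness. ∎

## 4 Necessity

### 4.1 The Modified Gradient is a Linear Filter

Lemma 3.1 gives information only at resonance when $\Psi\neq\mathrm{id}$. The following proposition removes this restriction.

**Proposition 4.1.** *Let $\Phi$ be layerwise, and assume (6) or its flow version. There is a series $\mu(\tau)=1+O(h)$, with coefficients polynomial in $\tau$, such that*
$$
\mu(\tau_S)\,c_i(S)=\tilde c_i(S),\qquad i\in S,\tag{10}
$$
*for every generic family contained in one of the spaces $\mathcal V_\ell$.*

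The proof is in Appendix B. It uses a second layer to hold an extra wave that makes the family resonant, and the third layer to read off a single coefficient $c_i$.

When $\Psi=\mathrm{id}$, we use the following simpler fact instead.

**Lemma 4.2.** *Let $Q(z_1,\dots,z_p;h,k_1,\dots,k_p)$ be a polynomial in $(h,k)$ whose coefficients are holomorphic near the closed unit polydisk. Suppose that for all generic families it vanishes as a series in $h$ when $z_i=e^{h\tau_i}$. Then $Q=0$.*

*Proof.* The identity holds for all small complex $h$ and $k$. Fix a small $h>0$. By analytic continuation, the identity holds whenever $\operatorname{Re}\tau_i\le0$ for all $i$.

Fix $z$ with $0<|z_i|\le1$. The set $\{k_i\in\mathbb C^d:e^{hk_i\cdot v}=z_i\}$ is an infinite union of parallel hyperplanes. A polynomial that vanishes on a product of such sets is zero. ∎

### 4.2 A Functional Equation

Put $f(\tau)=\omega(\tau)\Phi_1(e^{h\tau})$ and $\bar f(\tau)=\bar\omega(\tau)J$. For a family of two waves, (8) gives
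$$
c_2-c_1=k_2\cdot\big(f(\tau_1)-f(\tau_2)^{\mathsf T}\big)k_1,\tag{11}
$$
and the same holds with bars. For the rest of this section, $\bar\omega=\omega$. Let $W_\beta(z)=(1-\beta)/(1-\beta z)$ be the transfer function of $m_\beta$.

**Lemma 4.3.** *Let $\mu(\tau)=1+O(h)$ have polynomial coefficients. Suppose that, on $\mathbb R^d$ or on one layer $\mathcal V_\ell$,*
$$
\mu(\tau_1+\tau_2)\big(f(\tau_1)-f(\tau_2)^{\mathsf T}\big)=\mu(\tau_1)\mu(\tau_2)\big(\bar f(\tau_1)-\bar f(\tau_2)^{\mathsf T}\big)\tag{12}
$$
*for generic $\tau_1,\tau_2$. Then there are $\beta\in(-1,1)$ and a scalar series $\gamma=O(h)$ such that, on that space,*
$$\Phi_1=W_\beta J,\qquad\mu(\tau)=e^{\gamma\tau}W_\beta(e^{h\tau}).$$
*If $\beta\ne0$, then $J$ is symmetric there.*

*Proof.* At each order in $h$, (12) is an identity of Laurent polynomials. Both $f(\tau_2)$ and $\bar f(\tau_2)$ have singular part $J/\tau_2$. The coefficient of $\tau_2^{-1}$ gives $\mu(0)=1$. The coefficient of $\tau_2^0$ gives
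$$
f(\tau)-\bar f(\tau)=\frac{\mu'(\tau)}{\mu(\tau)}J^{\mathsf T}+C,\tag{13}
$$
where $C$ does not depend on $\tau$.

The left-hand side is $hY(e^{h\tau})$, where
$$Y(z)=\frac{z\,(\Phi_1(z)-J)}{z-1}.$$
This function is holomorphic on a disk of radius greater than one, and $Y(0)=0$. By (13), $Y(z)-Y(1)$ is a multiple of $J^{\mathsf T}$ near $z=1$, and hence on the whole disk. Taking $z=0$ shows that $Y(1)$ is such a multiple too. Thus $Y=yJ^{\mathsf T}$ for a holomorphic scalar function $y$ with $y(0)=0$.

The function $W(z)=\exp\int_1^zy(\zeta)\,\mathrm d\zeta/\zeta$ is holomorphic and has no zeros on the disk. Integrating (13) gives $\mu(\tau)=e^{\gamma\tau}W(e^{h\tau})$. Now (12) becomes
$$
W(z_1z_2)\Big(\frac{z_1\Phi_1(z_1)}{z_1-1}-\frac{z_2\Phi_1(z_2)^{\mathsf T}}{z_2-1}\Big)=W(z_1)W(z_2)\Big(\frac{z_1J}{z_1-1}-\frac{z_2J^{\mathsf T}}{z_2-1}\Big).
$$
By analytic continuation we may put $z_2=0$. This gives $\Phi_1=WJ$.

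The relation $Y=yJ^{\mathsf T}$ now reads
$$
\frac{W-1}{z-1}\,J=\frac{W'}W\,J^{\mathsf T}.
$$
If $W\equiv1$, take $\beta=0$. Otherwise, let $q\geq1$ be the order of the zero of $W-1$ at $z=1$. The leading coefficients give $J=qJ^{\mathsf T}$, so $q=1$ and $J$ is symmetric. The remaining scalar equation says that $(1/W-1)/(z-1)$ has derivative zero. Hence $1/W$ is affine, equals $1$ at $z=1$, and has no zero in the closed unit disk. Therefore $W=W_\beta$ with $|\beta|<1$. ∎

### 4.3 Proof of Theorem 2.4

It remains to derive (ii). In *Case A* we assume (i). In *Case B* we assume that $\Phi$ is layerwise and satisfies (iii).

**Step 1: the linear part is an EMA.**

In Case A, Lemma 3.1 for one wave gives $\Phi_1(z)k=\lambda(k)Jk$. By Lemma 4.2, the identity $(J^{-1}\Phi_1(z)k)\wedge k=0$ holds with $z$ independent of $k$. So $\Phi_1=WJ$ for a scalar function $W$, and $\lambda(k)=\mu(k\cdot v)$ with $\mu(\tau):=W(e^{h\tau})$.

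For two waves, apply $J^{-1}$ to $u(I)=\tilde u(I)$ and take the exterior product with $k_1+k_2$. This removes $\lambda_I$ and leaves
$$
\begin{aligned}
&\big\{\mu(\tau_1+\tau_2)(c_1-c_2)-\mu(\tau_1)\mu(\tau_2)(\bar c_1-\bar c_2)\big\}\,k_1\wedge k_2\\
&\qquad+\Big(J^{-1}\big\{\Phi_2(z_1,z_2)-W(z_1)W(z_2)\nabla^2P(a)\big\}[k_1,k_2]\Big)\wedge(k_1+k_2)=0.
\end{aligned}
$$
Multiply by $(z_1-1)(z_2-1)$ and apply Lemma 4.2. For fixed $z$, the first line has degree four in $k$ and the second has degree three, so they vanish separately. By (11), the first line gives (12).

In Case B, (10) for one wave gives $\lambda(k)=\mu(k\cdot v)$ on each layer. For two waves, subtract the identities (10) for $i=1$ and $i=2$. The term $\lambda_I$ cancels, and we obtain (12) evaluated on $k_1$ and $k_2$. For $\tau\ne0$, the set $\{k\in\mathcal V_\ell:k\cdot v=\tau\}$ spans $\mathcal V_\ell$. So (12) holds on each layer.

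Now apply Lemma 4.3. In Case B the three layers have the same $\beta$, because $(\log\mu)''(0)=h^2\beta/(1-\beta)^2$ determines $\beta\in(-1,1)$. In both cases we conclude that, for every $a\in\Omega$,
$$\Phi_1=W_{\beta(a)}\nabla P(a),$$
and that $\nabla P(a)$ is symmetric if $\beta(a)\ne0$.

**Step 2: a comparison rule.**

The function $\beta(a)$ is continuous, since $\Phi_1(0)=(1-\beta(a))\nabla P(a)$. If $\beta(a)\ne0$ for some $a\in\Omega$, fix this $a$. Then $\nabla P$ is symmetric near $a$, and by analyticity it is symmetric everywhere. Hence $P=\nabla K$ for some $K$. If instead $\beta\equiv0$, fix any $a\in\Omega$.

Put $\beta=\beta(a)$ and $\Phi^\circ=P\circ m_\beta$. This rule satisfies (ii), so it has a modified loss. It has the same memoryless counterpart as $\Phi$, and it is layerwise if $\Phi$ is. We mark its quantities by $\circ$. By Step 1, $\Phi_1=\Phi_1^\circ$.

**Step 3: all higher derivatives agree.**

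Let $p\ge2$, and assume that $\Phi_q=\Phi_q^\circ$ for $q<p$. We show that $\Delta:=\Phi_p-\Phi_p^\circ$ vanishes.

In Case A, we have $u(S)=u^\circ(S)$ for $|S|<p$. Lemma 3.1 and (9) then give $\lambda_S=\lambda_S^\circ$ for $|S|<p$, by induction on $|S|$. For $p$ waves, they give
$$
J^{-1}\Delta(z_1,\dots,z_p)[k_1,\dots,k_p]=(\lambda_I-\lambda_I^\circ)\,k_I.
$$
Take the exterior product with $k_I$ and apply Lemma 4.2. The part of degree two in $k_i$ shows that the left-hand side is parallel to $k_i$. Since this holds for both $i=1$ and $i=2$, and $d\ge2$, we get $\Delta=0$.

In Case B, replace $\lambda_S$ by $e^{-\gamma\tau_S}\lambda_S$. This multiplies $\tilde c_i(S)$ by $e^{-\gamma\tau_S}$. Make the corresponding replacement for $\Phi^\circ$. Then (10) holds for both rules with the same filter $\mu(\tau)=W_\beta(e^{h\tau})$.

Consider generic families in one layer. By (8), $c_i(S)=c_i^\circ(S)$ for $|S|\le p$. So (9) and (10) give $\lambda_S=\lambda_S^\circ$ for $|S|\le p$. For $S=\{0,\dots,p\}$, it follows that
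$$
\omega(\tau_{S\setminus\{i\}})\;k_i\cdot\Delta\big((z_j)_{j\ne i}\big)\big[(k_j)_{j\ne i}\big]=c_i(S)-c_i^\circ(S)=\frac{\lambda_S-\lambda_S^\circ}{W_\beta(z_S)}.
$$
The right-hand side does not depend on $i$. Comparing $i=0$ with $i=1$ gives
$$
\begin{aligned}
&\frac{z_1z_2\cdots z_p}{z_1z_2\cdots z_p-1}\;k_0\cdot\Delta(z_1,z_2,\dots,z_p)[k_1,k_2,\dots,k_p]\\
&\qquad=\frac{z_0z_2\cdots z_p}{z_0z_2\cdots z_p-1}\;k_1\cdot\Delta(z_0,z_2,\dots,z_p)[k_0,k_2,\dots,k_p].
\end{aligned}
$$
For fixed $\tau_0,\dots,\tau_p$, both sides are multilinear in the waves, and each wave ranges over a spanning set of the layer. So the identity holds for all vectors $k_j$ in the layer, independently of $z$. By analytic continuation we may put $z_0=0$. The right-hand side then vanishes, while the left-hand side does not involve $z_0$. Thus $\Delta=0$ on each layer, and hence $\Delta=0$.

We have shown that all derivatives of $\Phi$ and $\Phi^\circ$ agree at $(a,a,\dots)$. Both rules are analytic along every line through this history, so $\Phi=\Phi^\circ$. This is (ii). ∎

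## 5 Continuous Time

The family (3) shows that a modified loss can exist in discrete time. In continuous time the corresponding family is empty.

**Theorem 5.1.** *Let $\Phi$ be layerwise and satisfy Assumption 2.1. There is no modified gradient $M$ and change of variables $\Psi$ such that, for every smooth $L$, the map $\Psi\circ F\circ\Psi^{-1}$ is the time-$h$ map of $\dot\theta=-P(M)$. In particular, this applies to GD and HB in every dimension $d\ge3$.*

*Proof.* Suppose that $M$ and $\Psi$ exist. Choose $w\in\mathcal V_1$ with $w\cdot v=1$, and put
$$
\chi(z)=\frac z{z-1}\,\frac{w\cdot\Phi_1(z)w}{w\cdot Jw}.
$$
Apply Proposition 4.1 to the waves $\tau_1w$ and $\tau_2w$, as in Step 1 above but with $\bar\omega(\tau)=1/\tau$. We obtain
$$
\mu(\tau_1+\tau_2)\,h\big(\chi(z_1)-\chi(z_2)\big)=\mu(\tau_1)\mu(\tau_2)\Big(\frac1{\tau_1}-\frac1{\tau_2}\Big).\tag{14}
$$
The coefficients of $\tau_2^{-1}$ and $\tau_2^0$ give $\mu(0)=1$ and
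$$\frac{\mu'(\tau)}{\mu(\tau)}=h\chi(e^{h\tau})-\frac1\tau+\gamma,$$
where $\gamma=O(h)$ does not depend on $\tau$.

The function $y(z)=\chi(z)-z/(z-1)$ is holomorphic near the closed unit disk, and $y(0)=0$. Put $Z(z)=(z-1)\exp\int_1^zy(\zeta)\,\mathrm d\zeta/\zeta$. Integrating gives $\mu(\tau)=e^{\gamma\tau}Z(e^{h\tau})/(h\tau)$. With $t_i=h\tau_i$, equation (14) becomes
$$
\frac{Z(e^{t_1+t_2})\big(\chi(e^{t_1})-\chi(e^{t_2})\big)}{Z(e^{t_1})\,Z(e^{t_2})}=\frac1{t_1^2}-\frac1{t_2^2}.
$$
This identity continues meromorphically to a neighborhood of $\{\operatorname{Re}t_1\le0,\ \operatorname{Re}t_2\le0\}$. The left-hand side is $2\pi\mathrm i$-periodic in $t_1$ and the right-hand side is not, a contradiction. ∎

**Remark 5.2 (Failure at a finite order).** Suppose only that for each $R$ there are $M$ and $\Psi$, depending on $R$, for which (6) holds modulo $h^{R+1}$. Then Lemma 3.1 holds modulo $h^R$. From there on we divide only by units, so the identities that involve $\lambda$ or $\mu$ also hold modulo $h^R$.

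Each conclusion about $\Phi$ is drawn from an identity in which $\lambda$ and $\mu$ have been eliminated. Such an identity holds modulo every power of $h$, and hence exactly. So Theorems 2.4 and 5.1 hold under this weaker hypothesis. For each excluded rule, there is a finite order that no modified loss can reach.

## 6 Formula for the Modified Loss

For the family (3), we now leave formal series and fix $h>0$. Let $K\colon\mathbb R^d\to\mathbb R$ be convex and let $\beta\in(0,1)$. Write the iteration as
$$
\theta^{(n+1)}\in\theta^{(n)}-h\,\partial K(m^{(n)}),\qquad m^{(n+1)}=\beta m^{(n)}+(1-\beta)\nabla L(\theta^{(n+1)}).\tag{15}
$$

**Theorem 6.1.** *Assume that $\|\nabla L\|\le D_1$ and that $\nabla L$ is $D_2$-Lipschitz. Define $L_h$ by (4).*

*(a) For every $h>0$, the function $L_h$ is $D_1$-Lipschitz. Every point at which it is differentiable is the endpoint $\theta^{(0)}$ of a solution $(\theta^{(n)},m^{(n)})_{n\le0}$ of (15) with $m^{(n)}=\nabla L_h(\theta^{(n)})$ for all $n\le0$.*

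*(b) Suppose that $\nabla K$ is $\kappa$-Lipschitz and $(1-\beta)h\kappa D_2\le(1-\sqrt\beta)^2$. Then $\nabla L_h$ exists everywhere and is Lipschitz, and every solution of (15) satisfies*
$$
\|m^{(n)}-\nabla L_h(\theta^{(n)})\|\le\beta^{n/2}\,\|m^{(0)}-\nabla L_h(\theta^{(0)})\|,\qquad n\geq0.
$$
*Thus the graph of $\nabla L_h$ is invariant and attractive, and on it (15) is exactly $\theta^{(n+1)}=\theta^{(n)}-h\nabla K(\nabla L_h(\theta^{(n)}))$.*

*Proof.* Define
$$
\mathcal QU(\theta)=\sup_\delta\{U(\theta+h\delta)-hK^*(\delta)\},\qquad\mathcal TU=(1-\beta)L+\beta\mathcal QU.
$$
Let $\mathcal C$ be the set of $D_1$-Lipschitz functions $U$ such that $U-L$ is bounded and $U+D_2\|\cdot\|^2/2$ is convex. It is complete in the supremum distance.

The function $K^*$ is lower semicontinuous and superlinear. So for $U\in\mathcal C$ the supremum is attained in a fixed ball, and $\mathcal QU-U$ is bounded. Suprema of translates preserve the other two conditions. Hence $\mathcal T$ is a $\beta$-contraction of $\mathcal C$. Let $U$ be its fixed point.

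Along any path with bounded increments, $\beta^nU(\theta_n)\to0$. Iterating $U=\mathcal TU$ therefore shows that $U(\theta)$ is at least the sum in (4), with equality along successive maximizers. So $U=L_h$.

(a) If $U$ is differentiable at $\theta$, so is $\mathcal QU$. Let $\delta$ be a maximizer at $\theta$, and put $y=\theta+h\delta$. We have $U(\cdot+h\delta)-hK^*(\delta)\le\mathcal QU$, with equality at $\theta$. By semiconvexity, $U$ also has a smooth lower support at $y$. Hence $U$ is differentiable at $y$, and
$$
\nabla U(y)=\nabla\mathcal QU(\theta).\tag{16}
$$
Optimality of $\delta$ gives $\nabla U(y)\in\partial K^*(\delta)$, that is, $\delta\in\partial K(\nabla U(y))$. Also, $\nabla U(\theta)=(1-\beta)\nabla L(\theta)+\beta\nabla U(y)$. This is one step of (15) from $y$ to $\theta$, and we can repeat the argument at $y$.

(b) Put $b=(1-\sqrt\beta)/(h\kappa)$. The step size condition gives $D_2\le b$ and $(1-\beta)D_2+\sqrt\beta\,b\le b$.

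Let $V\in\mathcal C$ be such that $V-b\|\cdot\|^2/2$ is concave. The function $K^*$ is $\kappa^{-1}$-strongly convex, and the quadratic form
$$
\|\theta+h\delta\|^2-\frac{\|h\delta\|^2}{1-\sqrt\beta}-\frac{\|\theta\|^2}{\sqrt\beta}
$$
is nonpositive. Therefore $V(\theta+h\delta)-hK^*(\delta)-b\|\theta\|^2/(2\sqrt\beta)$ is jointly concave in $(\theta,\delta)$. Maximizing over $\delta$ shows that $\mathcal QV-b\|\cdot\|^2/(2\sqrt\beta)$ is concave. Hence $\mathcal TV-b\|\cdot\|^2/2$ is concave.

Iterating from $V=L$, we see that the fixed point $U$ has this property. Together with semiconvexity, this shows that $\nabla U$ is $b$-Lipschitz and $\nabla\mathcal QU$ is $(b/\sqrt\beta)$-Lipschitz.

For any $y$, put $\delta=\nabla K(\nabla U(y))$ and $\theta=y-h\delta$. Since $h\kappa b<1$, the problem defining $\mathcal QU(\theta)$ is concave, and $\delta$ satisfies its optimality condition. So (16) gives
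$$\nabla\mathcal QU\big(y-h\nabla K(\nabla U(y))\big)=\nabla U(y).$$
Let $e^{(n)}=m^{(n)}-\nabla U(\theta^{(n)})$. Then
$$
e^{(n+1)}=\beta e^{(n)}+\beta\Big\{\nabla\mathcal QU\big(\theta^{(n)}-h\nabla K(\nabla U(\theta^{(n)}))\big)-\nabla\mathcal QU\big(\theta^{(n)}-h\nabla K(m^{(n)})\big)\Big\}.
$$
Consequently, $\|e^{(n+1)}\|\le\beta(1+h\kappa b/\sqrt\beta)\|e^{(n)}\|=\sqrt\beta\,\|e^{(n)}\|$. ∎

## 7 Concluding Remarks

We characterized the optimizers whose memory is a modification of the loss. They apply a gradient map to one exponential moving average, and for convex $K$ and positive $\beta$ their modified loss is a discounted worst-case loss. For Nesterov momentum, Lion, Adam and Shampoo, low-order modified losses remain useful approximations. At some finite order, however, memory acts on these algorithms in a way that no modified loss reproduces, even after a change of variables.

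The characterization concerns analytic rules with fixed hyperparameters that see only gradients, and representations that are valid for every loss. It does not cover decoupled weight decay or rules that use loss values, and it does not exclude a modified loss for special classes of losses. Extending the method to these settings is a natural next step.

## Appendix A. Proof of Lemma 2.2

We follow the memory-removal argument of [CS25a, CS25b] and use induction on $R$. The case $R=0$ holds because $\Phi$ is bounded on bounded sets.

Let $N=\lceil h^{-1/2}\rceil$ and $n\ge RN$. By the induction hypothesis, each of the $N$ steps before time $n$ agrees with the truncation of $F$ at order $R-1$, up to $O(h^R)$. The truncations of $F^{-j}(\theta^{(n)})$ at order $R-1$ satisfy the same recursion, up to $O((1+j)^Ch^R)$. Since $Nh$ is bounded, the discrete Gronwall inequality applies.

Hence, for $j\le N$, the $j$th entry of the history differs from the truncation of $\nabla L\circ F^{-j}(\theta^{(n)})$ by $O((1+j)^{C'}h^R)$. For $j>N$ we have $hj^2\ge1$, so a bound of the same form holds trivially.

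In each weighted norm of Assumption 2.1(b), this error is $O(h^R)$, and the history is within $O(h)$ of the constant history $\nabla L(\theta^{(n)})$. Taylor's theorem for $\Phi$ at order $R-1$, together with (5), completes the induction. ∎

## Appendix B. Proof of Proposition 4.1

Choose $w_\ell\in\mathcal V_\ell$ with $w_\ell\cdot v=1$. The matrix $J$ is block diagonal, and $w_\ell\cdot Jw_\ell>0$. The $\mathcal V_\ell$-component of $\Phi_p(z)[\xi_1,\dots,\xi_p]$ depends only on the $\mathcal V_\ell$-components of the $\xi_j$. The same is true for the memoryless rule, so the first lemma also holds with bars.

**Lemma B.1.** *Consider a generic or resonant family.*

*(a) Suppose that $k_i$ has $\mathcal V_\ell$-component $\xi$ and all other waves have $\mathcal V_\ell$-component zero. Then the $\mathcal V_\ell$-component of $u(S)$ is $c_i(S)\Phi_1(z_S)\xi$ if $i\in S$, and zero otherwise.*

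*(b) Call $S$ mixed if each of its waves lies in $\mathcal V_1$ or in $\mathcal V_2$, and both kinds occur. If $S$ is mixed, then $u(S)=0$ and $c_i(S)=0$ for all $i\in S$.*

*Proof.* (a) The $\mathcal V_\ell$-component of $g(B)$ is $c_i(B)\xi$ if $i\in B$, and zero otherwise. A partition with at least two parts has a part that misses $i$. So only the one-part partition contributes to this component of $u(S)$.

(b) Use induction on $|S|$. If all waves of $B$ lie in $\mathcal V_\ell$, so do $g(B)$ and $x(B)$. Every partition of $S\setminus\{i\}$ has a part $B$ containing a wave of the kind opposite to $k_i$. Either $B$ is mixed and $x(B)=0$, or $x(B)$ is orthogonal to $k_i$. Thus $c_i(S)=0$, and so $g(S)=0$.

Every partition of $S$ has a mixed part, or has parts of both kinds. In either case its contribution to $u(S)$ is zero. ∎

**Lemma B.2.** *For a resonant family in $\mathcal V_1\oplus\mathcal V_2$, we have $c_i(I)=\tilde c_i(I)$ for every $i\in I$.*

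*Proof.* Replace $k_i$ by $k_i+s(w_3-w_2)$, where $s\neq0$. This changes no $\tau_S$. By Lemma B.1(a), the $\mathcal V_3$-components of $u(I)$ and $\tilde u(I)$ are $s\,c_i(I)Jw_3$ and $s\,\tilde c_i(I)Jw_3$. They are equal by Lemma 3.1. Divide by $s$ and let $s\to0$, using that each coefficient in $h$ is polynomial in $s$. ∎

**Lemma B.3.** *If $k_0\in\mathbb Rw_2$ and $(k_j)_{j\in T}$ is a non-empty family in $\mathcal V_1$, then $\lambda_{T\cup\{0\}}=0$.*

*Proof.* Use induction on $|T|$. Add one more wave $k_l\in\mathcal V_1$, and take $k_0=-(\tau_T+\tau_l)w_2$. For a dense set of choices of $k_l$ and $(k_j)_{j\in T}$, the family $I=T\cup\{0,l\}$ is resonant and $k_l\cdot(J+J^{\mathsf T})k_T\neq0$.

By Lemmas B.1(b) and B.2, $\tilde c_l(I)-\tilde c_0(I)=0$. Expand this difference using (9). Three kinds of partitions contribute nothing:

- If $\pi(0)=\pi(l)$, the two terms cancel.
- If $\pi(0)=\{0\}$, the merged family is mixed, so both terms vanish.
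- If $\pi(0)=T'\cup\{0\}$ with $\varnothing\ne T'\subsetneq T$, then $\lambda_\pi=0$ by induction.

Only $\pi=\{T\cup\{0\},\{l\}\}$ remains. It gives
$$
\lambda_{T\cup\{0\}}\,\lambda(k_l)\Big(-\frac{k_l\cdot(J+J^{\mathsf T})k_T}{\tau_l}+O(h)\Big)=0.
$$
The last two factors are units. So $\lambda_{T\cup\{0\}}$ vanishes for a dense set of $k_0\in\mathbb Rw_2$ and $k_j\in\mathcal V_1$. Its coefficients are polynomials, so it vanishes for all of them. ∎

*Proof of Proposition 4.1.* Put $\mu(\tau)=\lambda(\tau w_2)$, $\varphi(\tau)=w_2\cdot f(\tau)w_2$ and $\bar\varphi(\tau)=w_2\cdot\bar f(\tau)w_2$.

Consider a generic family $S$ with $k_j\in\mathcal V_1$ for $j\ne i$ and $k_i\in\mathcal V_1+sw_2$, where $s\ne0$. Write $\tau=\tau_S$, and add the wave $k_0=-\tau w_2$. The family $I=S\cup\{0\}$ is resonant.

By Lemma B.1(a) applied to the family $S$, we have $k_0\cdot x(B)=0$ for $B\subseteq S\setminus\{i\}$, and
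$$
c_0(I)=k_0\cdot x(S)=-s\tau\,\varphi(\tau)\,c_i(S).
$$
By Lemma B.1(b), only partitions in which $\{0\}$ is a part contribute to $c_i(I)$. Hence
$$
c_i(I)=\big(k_i\cdot x(\{0\})\big)\,c_i(S)=-s\tau\,\varphi(-\tau)\,c_i(S).
$$

Now expand $\tilde c_0(I)-\tilde c_i(I)$ using (9). Partitions with $\pi(0)=\pi(i)$ cancel. By Lemma B.3, any other partition has $\lambda_\pi=0$ unless $\pi(0)=\{0\}$. When $\pi(0)=\{0\}$, the two formulas above apply, with bars, to the merged family. Therefore
$$
\tilde c_0(I)-\tilde c_i(I)=-s\tau\,\mu(-\tau)\big(\bar\varphi(\tau)-\bar\varphi(-\tau)\big)\,\tilde c_i(S).
$$
Lemma B.2 now gives
$$
\big(\varphi(\tau)-\varphi(-\tau)\big)\,c_i(S)=\mu(-\tau)\big(\bar\varphi(\tau)-\bar\varphi(-\tau)\big)\,\tilde c_i(S).\tag{17}
$$
For the single wave $k_i=\tau w_2$, this reads
$$\varphi(\tau)-\varphi(-\tau)=\mu(\tau)\mu(-\tau)\big(\bar\varphi(\tau)-\bar\varphi(-\tau)\big).$$
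Insert this into (17). Both $\mu(-\tau)$ and $\bar\varphi(\tau)-\bar\varphi(-\tau)=2w_2\cdot Jw_2/\tau+O(h)$ are units, so $\mu(\tau)c_i(S)=\tilde c_i(S)$. Letting $s\to0$ proves (10) for generic families in $\mathcal V_1$.

For the single wave $\tau w_1$, (10) gives $\lambda(\tau w_1)=\lambda(\tau w_2)$. The argument applies to every ordering of the three layers. Hence $\lambda(\tau w_\ell)$ does not depend on $\ell$, and (10) holds on each layer with the same $\mu$. ∎
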